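# Relative-Error SHAP Estimation for Every Model via Harmonic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of SHAP values are judged by their relative error, but their guarantees bound this error only through model-dependent quantities. For Leverage SHAP [Musco & Witter, 2025], the quantity is a ratio $\gamma$ that can grow linearly with the number of features $n$. We remove the dependence on the model, measuring error in mean square over the input being explained. When features are independent, $O(n\log n/\epsilon)$ evaluations of the value function estimate each SHAP value of *every* square-integrable model to relative squared error $\epsilon$. No adaptive algorithm can do better, even by the logarithm. For dependent features and the conditional value function, estimating the SHAP vector takes $\tilde\Theta(n\min\{\kappa,n\}/\epsilon)$ evaluations, where $\kappa$ depends only on the data distribution. For Gaussian features, $\kappa$ is at most the condition number. One nonadaptive algorithm, *Harmonic SHAP*, attains these bounds without knowing $\kappa$.

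## 1 Introduction

When a model declines a loan or flags a patient, its operator is often expected to say which inputs drove the decision. The standard answer is a vector of Shapley values. For a game $v:2^{[n]}\to\mathbb R$, these are

$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).\tag{1}$$

Lundberg & Lee (2017) define the SHAP values of a model $f$ at an input $\mathbf x$ as the Shapley values of

$$v_{\mathbf x}(S)=\mathbb E\,[f(X)\mid X_S=\mathbf x_S],\tag{2}$$

where $X=(X_1,\dots,X_n)$ follows the data distribution. For independent features, this is also the *marginal* game, which fills in absent features from a random background point.

### 1.1 Efficient Shapley Value Estimation

Equation 1 involves all $2^n$ coalitions, so model-agnostic methods work from a small number of evaluations of $v$. Musco & Witter (2025) proved that $O(n\log n+n/\epsilon)$ evaluations give, with constant probability,

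$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\epsilon\,\gamma\,\|\boldsymbol\phi\|_2^2 .$$

Here $\gamma$ compares the residual of the best additive fit to $v$ with the fit itself. They also observed that approximating individual Shapley values multiplicatively takes exponentially many evaluations in the worst case.

The factor $\gamma$ can be large at every input. Let $X$ be uniform on $\{\pm1\}^n$ and let $f(\mathbf x)=\prod_{i\in T}x_i$ with $|T|=n/2$. Then $v_{\mathbf x}(S)=\pm\mathbb 1[T\subseteq S]$, so $\|\boldsymbol\phi\|_2^2=2/n$ and $\gamma=\Omega(n)$. The guarantee above therefore calls for $\Omega(n^2/\epsilon)$ evaluations to reach relative error $\epsilon$. Permutation sampling needs that many too, since one permutation has squared error $1-2/n$.

This leaves a basic question: *can near-linearly many evaluations give small relative error with no assumption on the model?*

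### 1.2 Our Contributions

We show that they can, on average over the input. Call an estimator **$\epsilon$-accurate** if

$$\mathbb E\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\epsilon\,\mathbb E\|\boldsymbol\phi\|_2^2,$$

where the expectations are over the estimator's coins and an input drawn from the data distribution. Some averaging is unavoidable. With uniform bits, every game equals $v_{\mathbf 1}$ for some model, so the exponential bound applies at a worst-case input.

The cost is governed by the *dependence number* $\kappa$ of the features, which is the constant in their Efron–Stein inequality (Definition 2.1). Write $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 1.1.** *Let $f$ be any model with $\mathbb Ef(X)^2<\infty$. Harmonic SHAP with $m$ evaluations is unbiased and satisfies the following.*

*(a) If the features are independent, then for every $i$,*
$$\mathbb E(\tilde\phi_i-\phi_i)^2\le\frac{4nH_n}{m}\,\mathbb E\phi_i^2 .$$

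*(b) For every data distribution,*
$$\mathbb E\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\frac{4nH_n}{m}\,\min\{\kappa H_n,\,n\}\;\mathbb E\|\boldsymbol\phi\|_2^2 .$$

Part (a) measures each feature on its own scale, however unimportant that feature is. The algorithm treats features separately, so a single SHAP value costs only $O(\log n/\epsilon)$ evaluations.

We also prove that these rates are essentially the best possible.

**Theorem 1.2.** *For every integer $A\ge1$ there is a $c>0$ such that the following holds for all large $n$ and all $n^{-A}\le\epsilon\le c$. Consider any randomized, adaptive algorithm that sees only the game and evaluates it at most $m$ times.*

*(a) If it is $\epsilon$-accurate for every model on uniform bits, then $m\ge c\,n\log n/\epsilon$.*

*(b) Let $1\le K\le n$. If it is $\epsilon$-accurate for every model and every distribution with $\kappa\le K$, then $m\ge c\,Kn/(\epsilon\log^3(2K))$.*

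The complexity is thus $\Theta(n\log n/\epsilon)$ for independent features. Up to logarithms, it grows linearly in $\kappa$ until it reaches $n^2/\epsilon$. Section 4 extends the upper bounds to finite background samples and to clustered data, where $\kappa$ may be infinite.

### 1.3 Related Work

**Shapley Value Estimation.** The closest results are those of Musco & Witter (2025) and Chen et al. (2025), whose framework also covers Kernel SHAP. Their bounds involve weighted norms of the game or of a residual. Li et al. (2026) give bounds in terms of $\max_S|v(S)|$. Richer surrogates shrink the residual (Witter et al., 2025; Fumagalli et al., 2026a,b), and Liu et al. (2026) optimize the surrogate and the sampling law together. To our knowledge, no earlier result bounds these quantities by the Shapley values themselves for all models at near-linear cost.

Multiplicative guarantees are known for special games, such as supermodular ones (Liben-Nowell et al., 2012). Uribarri & Matakos (2026) determine the cost of exact computation for games of bounded interaction order. Sampling marginal contributions nonuniformly by position is an established idea (Castro et al., 2017). Our contribution is to show that one fixed allocation works for every model.

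**SHAP as an Operator.** For independent features, the expression for SHAP values in terms of the functional ANOVA decomposition is well known (Herren & Hahn, 2022; Hu & Wang, 2023). Miroshnikov et al. (2021) study the map $f\mapsto\boldsymbol\phi$ on $L^2$ and bound it from above. We need a bound from below, which we obtain from the potential of Hart & Mas-Colell (1989).

**Lower Bounds for Integration.** Our lower bounds use the observation of Vybíral (2020) that the square of a positive semidefinite kernel is hard to integrate, for reasons of rank. We adapt it to a vector-valued target and construct SHAP games whose covariance dominates such a square.

## 2 Background and Notation

**Notation.** For functions of $X$, let $\langle g,h\rangle=\mathbb E\,g(X)h(X)$ and $\|g\|^2=\langle g,g\rangle$. The Euclidean norm of a vector is $\|\cdot\|_2$. Define the orthogonal projections
$$P_Sg=\mathbb E[g\mid X_S],\qquad D_i=I-P_{[n]\setminus\{i\}}.$$
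We view $v(S)=P_Sf$ and $\phi_i$ as functions of the input, and set $\Phi=\mathbb E\|\boldsymbol\phi\|_2^2=\sum_i\|\phi_i\|^2$.

**Preliminaries.** Since $\sum_i\phi_i=f-\mathbb Ef$, Cauchy–Schwarz gives
$$\operatorname{Var}f\le n\Phi.\tag{3}$$

Let $w(s)=\big(\binom ns s(n-s)\big)^{-1}$ and $\mathbf z_S=\mathbf 1_S-\frac{|S|}n\mathbf 1$. Collecting the coefficient of each $v(S)$ in Equation 1 gives, for any game,
$$\boldsymbol\phi^\perp:=\boldsymbol\phi-\frac{v([n])-v(\emptyset)}n\mathbf 1=\sum_{0<|S|<n}n\,w(|S|)\,v(S)\,\mathbf z_S .\tag{4}$$
The weights $n\,w(|S|)$ sum to $2H_{n-1}$.

**Definition 2.1 (Dependence Number).** *The dependence number of $X$ is the least $\kappa\in[1,\infty]$ such that, for all $S\subseteq[n]$ and all square-integrable $g$,*
$$\|g-P_Sg\|^2\le\kappa\sum_{i\notin S}\|D_ig\|^2 .$$

This property is known as approximate tensorization of variance (see Caputo et al., 2015). It says that the Gibbs sampler has a relaxation time of at most $\kappa$ sweeps, also after some features are fixed. Independent features have $\kappa=1$ (Efron & Stein, 1981). For Gaussians we use the following standard bound (cf. Amit, 1996), whose short proof is in Appendix A.3.

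**Fact 2.2.** *If $X_1,\dots,X_n$ are blocks of a Gaussian vector whose covariance has condition number $\Gamma$, then $\kappa\le\Gamma$.*

Invertible transformations of single features preserve $\kappa$, so Fact 2.2 also covers Gaussian copulas.

## 3 Harmonic SHAP

In a random ordering of the features, an interaction among $d$ of them is completed about $n/d$ positions from the end. Uniform sampling rarely visits those positions when $d$ is large. We therefore spread samples evenly over the $\log n$ scales of distance from each end. We first show that the resulting variance is controlled by $\Phi$.

### 3.1 SHAP Values Control the Game

Subtract a constant so that $\mathbb Ef=0$. Take a uniformly random ordering, let $S_s$ be its first $s$ elements, and let $s(i)$ be the position of feature $i$. For a fixed ordering, the operators $Q_s=P_{S_s}-P_{S_{s-1}}$ are mutually orthogonal projections. With expectations over the ordering, define
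$$a_s=\mathbb E\|P_{S_s}f\|^2,\qquad W_i=\mathbb E\Big[\tfrac{n+1-s(i)}n\,\|Q_{s(i)}f\|^2\Big],\qquad W=\sum_iW_i .$$
Orthogonality gives $\mathbb E\|Q_sf\|^2=a_s-a_{s-1}$, so
$$W=\sum_{s=1}^n\frac{n+1-s}n\,\mathbb E\|Q_sf\|^2=\frac1n\sum_{s=1}^na_s .\tag{5}$$
Thus $W$ is the mean squared value of a coalition of uniformly random size.

**Lemma 3.1.** *(a) For independent features, $W_i\le\|\phi_i\|^2$ for every $i$. (b) For every distribution, $W\le\min\{\kappa H_n,n\}\,\Phi$.*

For part (b), we use one function whose sensitivity to each feature is bounded by that feature's SHAP value. It is the Hart–Mas-Colell potential of $v_{\mathbf x}$, viewed as a function of $\mathbf x$.

**Lemma 3.2.** *Let $u=\sum_{s=1}^n\frac1s\,\mathbb E[P_{S_s}f]$. Then $D_iu=D_i\phi_i$ for every $i$. In particular, $\sum_i\|D_iu\|^2\le\Phi$.*

*Proof of Lemma 3.2.* Equation 1 says that
$$\phi_i=\frac1n\sum_{s=1}^n\mathbb E\big[P_{S_s}f-P_{S_s\setminus\{i\}}f\ \big|\ i\in S_s\big].$$
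We have $D_iP_S=0$ whenever $i\notin S$, and $\Pr(i\in S_s)=s/n$. Hence
$$D_i\phi_i=\frac1n\sum_{s=1}^n\mathbb E[D_iP_{S_s}f\mid i\in S_s]=\sum_{s=1}^n\frac1s\,\mathbb E[D_iP_{S_s}f]=D_iu .$$
The last claim follows because $D_i$ is an orthogonal projection. ∎

*Proof of Lemma 3.1.* (a) Let $f=\sum_Tf_T$ be the functional ANOVA decomposition. Its terms are orthogonal, and $P_Sf=\sum_{T\subseteq S}f_T$. So $Q_{s(i)}f$ is the sum of those $f_T$ for which $i$ is the last element of $T$ in the ordering. Averaging over orderings gives $\phi_i=\sum_{T\ni i}f_T/|T|$.

Feature $i\in T$ is last in $T$ with probability $1/|T|$. Given this event, $n+1-s(i)$ is the minimum of a uniform $|T|$-subset of $[n]$, which has mean $(n+1)/(|T|+1)$. Since $|T|\le n$,
$$W_i=\sum_{T\ni i}\frac{\|f_T\|^2}{|T|}\cdot\frac{n+1}{n(|T|+1)}\le\sum_{T\ni i}\frac{\|f_T\|^2}{|T|^2}=\|\phi_i\|^2 .$$

(b) Equations 3 and 5 give $W\le\operatorname{Var}f\le n\Phi$. For the other bound, put $\theta_t=\mathbb E\|Q_{n+1-t}u\|^2$. Each feature lies outside $S_{n-t}$ with probability $t/n$. Definition 2.1 and Lemma 3.2 therefore give
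$$\theta_1+\dots+\theta_t=\mathbb E\|u-P_{S_{n-t}}u\|^2\le t\cdot\frac{\kappa\Phi}n\qquad\text{for all }t\in[n].$$
The weights $n/t$ are decreasing, so summation by parts yields $\sum_t\frac nt\theta_t\le\kappa H_n\Phi$. By Equation 5 and Cauchy–Schwarz,
$$W\le\sum_{s=1}^n\frac{a_s}s=\langle f,u\rangle=\sum_{s=1}^n\mathbb E\langle Q_sf,Q_su\rangle\le\sqrt W\,\Big(\sum_{t=1}^n\frac nt\theta_t\Big)^{1/2}\le\sqrt{W\,\kappa H_n\Phi}.$$
Hence $W\le\kappa H_n\Phi$. ∎

### 3.2 Our Algorithm

> **Algorithm 1: Harmonic SHAP**
>
> **Input:** a game $v$ and a budget $m=2nN$, for a positive integer $N$
>
> **Output:** estimates $\tilde{\boldsymbol\phi}$
>
> 1. Set $\pi_s=\frac1{2H_n}\big(\frac1s+\frac1{n+1-s}\big)$ for $s\in[n]$.
> 2. For each feature $i$, repeat independently $N$ times:
>    - Draw $s\sim\pi$, then a uniform set $S$ of size $s$ that contains $i$.
>    - Record $\big(v(S)-v(S\setminus\{i\})\big)/(n\pi_s)$.
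> 3. Let $\tilde\phi_i$ be the mean of the $N$ records for feature $i$.

Beyond its evaluations, the algorithm takes $O(mn)$ time. If the estimates must sum to $v([n])-v(\emptyset)$, projecting onto that constraint preserves the error bound of Theorem 1.1(b). The distribution $\pi$ is essentially the size distribution of Kernel SHAP, which Leverage SHAP replaces with the uniform one.

## 4 Theoretical Guarantees

*Proof of Theorem 1.1.* Each record for feature $i$ has mean $\phi_i$ by Equation 1. Let
$$\omega_s=\frac{s(n+1-s)}{n(n+1)}\le\frac{n+1-s}n ,$$
so that $1/(n\pi_s)=2H_n\omega_s$. Averaged over the input, the second moment of a record is
$$2H_n\,\mathbb E\big[\omega_{s(i)}\|Q_{s(i)}f\|^2\big]\le2H_nW_i.\tag{6}$$
Averaging $N=m/(2n)$ records gives $\mathbb E(\tilde\phi_i-\phi_i)^2\le4nH_nW_i/m$. Both parts now follow from Lemma 3.1. ∎

Lemma 3.1 also gives a new guarantee for an existing method. *Unbiased Kernel SHAP* (Covert & Lee, 2021; Fumagalli et al., 2023) draws $m$ sets with probability proportional to $w(|S|)$. It estimates $\boldsymbol\phi^\perp$ by the mean of $2H_{n-1}(v(S)-v(\emptyset))\mathbf z_S$. For this estimator, we can also replace the expectation in Equation 2 with a finite sample.

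**Corollary 4.1.** *Unbiased Kernel SHAP satisfies the bound in Theorem 1.1(b). If the features are independent and the game instead averages $f$ over $B$ independent background points from the data distribution, then*
$$\mathbb E\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\frac{2nH_n}m\Big(1+\frac{4n}B\Big)\mathbb E\|\boldsymbol\phi\|_2^2 .$$
*Here $\boldsymbol\phi$ denotes the Shapley values of the sampled game, and the expectations include the background points.*

Well-separated clusters make $\kappa$ very large. For classifiers, only the dependence within clusters matters.

**Corollary 4.2.** *Let $f$ be nonconstant with values in $[0,1]$. Let $Z$ be a discrete label such that $X$ has dependence number at most $K$ given each value of $Z$. Let $\mathrm{err}_s$ be the least error probability in guessing $Z$ from $s$ random features, and put $b=\sum_{s=0}^n\mathrm{err}_s$. Then Harmonic SHAP is $\epsilon$-accurate with*
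$$m=O\Big(\frac{Kn\log^3n}\epsilon\Big(1+\frac b{\operatorname{Var}f}\Big)\Big).$$

For example, $b=O(1)$ when there are constantly many clusters and $\mathrm{err}_s$ decays geometrically. The algorithm never sees $Z$. Both corollaries are proved in Appendix B.

We prove Theorem 1.2 in Appendix A. For part (a), the model has interactions at $\Theta(\log n)$ scales of size, and all scales must share one budget. For part (b), a hidden variable is measured only by groups of about $\log K$ features. Its effect is spread so widely that the SHAP values are small, while the game still fluctuates at unit scale.

## 5 Conclusion

On average over the input, relative-error SHAP estimation needs no assumption on the model. Its worst-case cost is set by the data: $\Theta(n\log n/\epsilon)$ evaluations for independent features and $\tilde\Theta(n\min\{\kappa,n\}/\epsilon)$ in general. The exact logarithmic factors in the dependent case remain open. Our results are theoretical, and we have not compared the estimators experimentally.

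For dependent features, the use of the conditional game is essential. If all features are copies of one random sign, the marginal game can be any set function, and the exponential lower bound returns. It would be useful to identify the dependent distributions for which the marginal game admits a similar guarantee.

## A Proof of the Lower Bounds

For sets $S,S'\subseteq[n]$, write $p=|S|/n$ and $q=1-p$, and define $p',q'$ likewise. Let
$$\zeta=\frac{\langle\mathbf z_S,\mathbf z_{S'}\rangle}n,\qquad \sigma=\frac{|S\cap S'|}n=pp'+\zeta .$$
We regard functions of $(S,S')$ as matrices, use $\succeq$ for the positive semidefinite (PSD) order, and take their products and powers entrywise. The kernels $\zeta$, $pp'$ and $qq'$ are PSD. Products of PSD kernels are PSD by Schur's theorem. On the diagonal, $\zeta=pq$ and $\sigma=p$. Implicit constants may depend on the integer $j$ below, which will depend only on $A$.

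### A.1 A Rank Bound for Gaussian Games

**Lemma A.1.** *Let $v$ be a centered Gaussian game with covariance $\mathsf C(S,S')$. Let $k$ be a PSD kernel with $k(S,S)=h(p)$ and $|k|\le L|\zeta|^j$. Suppose that, for some $\alpha,\beta>0$,*
$$\mathsf C\succeq\alpha\,\zeta k^2\qquad\text{and}\qquad\mathsf C\succeq\beta\,\zeta\,h(p)h(p').$$
*Put $\tau=\frac1n\sum_{s=1}^{n-1}h(s/n)$. There is a constant $c_j>0$ such that, if $1\le m\le c_j\tau^2n^{j+1}/(L\log n)^2$, every algorithm making at most $m$ evaluations has*
$$\mathbb E\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\ge\frac{\tau^2}{16}\min\Big\{\beta,\ \frac{\alpha n}m\Big\}.$$

*Proof.* Fix the algorithm's coins and condition on its transcript. The law of $v$ is then the Gaussian law conditioned on the values at the queried sets. The conditional error is at least the trace of the conditional covariance of $\boldsymbol\phi^\perp$. This trace depends only on the queried sets, and it equals the error of the best linear predictor from them.

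It therefore suffices to bound the error $\mathcal R$ of $\sum_S\mathbf y_Sv(S)$, where the vectors $\mathbf y_S\in\mathbb R^n$ are fixed and at most $m$ of them are nonzero. Write Equation 4 as $\boldsymbol\phi^\perp=\sum_S\mathbf c_Sv(S)$, and put $\mathbf e_S=\mathbf c_S-\mathbf y_S$. Then
$$\mathcal R=\sum_{S,S'}\langle\mathbf e_S,\mathbf e_{S'}\rangle\,\mathsf C(S,S').$$

Factor $k(S,S')=\langle\mathbf F_S,\mathbf F_{S'}\rangle$ and define the square matrices
$$\mathbf M(\mathbf e)=\frac1{\sqrt n}\sum_S(\mathbf e_S\otimes\mathbf F_S)(\mathbf z_S\otimes\mathbf F_S)^\top,\qquad\mathbf N(\mathbf e)=\frac1{\sqrt n}\sum_Sh(p)\,\mathbf e_S\mathbf z_S^\top .$$
They have the same trace, and $\mathbf N(\mathbf e)$ is $n\times n$. The two hypotheses on $\mathsf C$ give
$$\mathcal R\ge\alpha\|\mathbf M(\mathbf e)\|_F^2,\qquad\mathcal R\ge\beta\|\mathbf N(\mathbf e)\|_F^2\ge\frac\beta n\big(\operatorname{tr}\mathbf M(\mathbf e)\big)^2.\tag{7}$$

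The matrix $\mathbf M(\mathbf c)$ has a large trace and a small Frobenius norm. For $0<|S|<n$ we have $\langle\mathbf c_S,\mathbf z_S\rangle=\binom n{|S|}^{-1}$, so $\operatorname{tr}\mathbf M(\mathbf c)=\sqrt n\,\tau$. For independent uniform sets of any two fixed sizes, $n\zeta$ is a centered hypergeometric variable. Hoeffding's inequality then gives $\mathbb E\zeta^{2j+2}=O(n^{-j-1})$. Hence
$$\|\mathbf M(\mathbf c)\|_F^2=n\sum_{0<|S|,|S'|<n}nw(|S|)\,nw(|S'|)\,\zeta^2k^2=O(L^2n^{-j}\log^2n)\le\frac{n\tau^2}{16m},$$
where the last step uses the assumption on $m$.

If $|\operatorname{tr}\mathbf M(\mathbf e)|\ge\sqrt n\,\tau/2$, then Equation 7 gives $\mathcal R\ge\beta\tau^2/4$.

Otherwise $\operatorname{tr}\mathbf M(\mathbf y)\ge\sqrt n\,\tau/2$. The rank of $\mathbf M(\mathbf y)$ is at most $m$, so $\|\mathbf M(\mathbf y)\|_F\ge\frac\tau2\sqrt{n/m}$. By the triangle inequality, $\|\mathbf M(\mathbf e)\|_F\ge\frac\tau4\sqrt{n/m}$. Equation 7 now gives $\mathcal R\ge\alpha\tau^2n/(16m)$. ∎

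### A.2 Independent Features

*Proof of Theorem 1.2(a).* Set $\delta=n^{-1/4}$ and $j=2A+3$. Let $T_l$ be the set of values seen in $l$ uniform draws from $[n]$, so that $\Pr(T_l\subseteq S)=p^l$. Define
$$\lambda_T=\sum_{l\ge0}(1+\delta)^{-l-1}\Pr(T_l=T),\qquad f(\mathbf x)=\sum_T\sqrt{\lambda_T}\,G_T\prod_{i\in T}x_i,$$
where the $G_T$ are independent standard Gaussians. For each $\mathbf x$, the game $v_{\mathbf x}$ is centered Gaussian with covariance
$$\mathsf C=\sum_{l\ge0}(1+\delta)^{-l-1}\sigma^l=\frac1{1+\delta-\sigma}.\tag{8}$$
A uniform set whose size is uniform on $\{0,\dots,n\}$ contains $T$ with probability $1/(|T|+1)$. Averaging over $f$,
$$\mathbb E\Phi=\sum_{T\ne\emptyset}\frac{\lambda_T}{|T|}\le2\sum_T\frac{\lambda_T}{|T|+1}=\frac2{n+1}\sum_{s=0}^n\frac1{1+\delta-s/n}=O(\log n).$$

We apply Lemma A.1 with
$$k=\frac{\zeta^j}{(4\delta+q+q')^{j+1}},\qquad h(p)=\frac{p^j(1-p)^j}{2^{j+1}(1+2\delta-p)^{j+1}},\qquad L=n^{(j+1)/4}.$$
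For $\delta\le q\le1/2$ we have $h(p)=\Omega(1/q)$, so $\tau=\Omega(\log n)$.

*The first hypothesis.* For $a>0$,
$$(a+q+q')^{-l-1}=\frac1{l!}\int_0^\infty y^le^{-ay}e^{-qy}e^{-q'y}\,dy .$$
This kernel is PSD and decreases with $a$ in the PSD order. In particular, $k$ is PSD. Since $1-\sigma=q+q'-(qq'+\zeta)$ and $0\le qq'+\zeta\le q$, we can expand
$$\mathsf C=\sum_{l\ge0}\frac{(qq'+\zeta)^l}{(\delta+q+q')^{l+1}}\succeq\frac{\zeta^{2j+1}}{(4\delta+q+q')^{2j+2}}=\zeta k^2 .$$
So we may take $\alpha=1$.

*The second hypothesis.* Substitute $\sigma=pp'+\zeta$ in Equation 8 and keep only the terms linear in $\zeta$. Writing $h(p)=\sum_lh_lp^l$, Cauchy–Schwarz gives
$$\mathsf C\succeq\zeta\sum_{l\ge0}\frac{(l+1)(pp')^l}{(1+\delta)^{l+2}}\succeq\beta\,\zeta\,h(p)h(p'),\qquad\text{where }\ \frac1\beta=\sum_{l\ge0}\frac{h_l^2(1+\delta)^{l+2}}{l+1}.$$
The last sum is $(1+\delta)/\pi$ times the area integral of $|h|^2$ over the complex disk $|p|^2<1+\delta$. On that disk, $|1+2\delta-p|\ge\delta$, and therefore $|1-p|\le3|1+2\delta-p|$. It follows that $|h(p)|=O(1/|1+2\delta-p|)$ and that the integral is $O(\log(1/\delta))$. So $\beta=\Omega(1/\log n)$.

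*Conclusion.* We may assume $m\le n\log n/\epsilon$. Lemma A.1 applies for $m$ up to a constant times $n^{A+2}$, so it covers this range. It gives expected error
$$\Omega\big(\min\{\log n,\ n\log^2n/m\}\big).$$
An algorithm that is $\epsilon$-accurate for every $f$ has expected error at most $\epsilon\,\mathbb E\Phi=O(\epsilon\log n)$. For $\epsilon$ below a small constant, this forces $m=\Omega(n\log n/\epsilon)$. ∎

### A.3 Features with a Controlled Dependence Number

*Proof of Fact 2.2.* Conditioning on some blocks keeps the eigenvalues of the covariance within $[\lambda_{\min},\lambda_{\max}]$, so we may take $S=\emptyset$. For linear $g=\sum_i\langle\mathbf a_i,X_i\rangle$,
$$\operatorname{Var}g\le\lambda_{\max}\sum_i\|\mathbf a_i\|_2^2\qquad\text{and}\qquad\|D_ig\|^2\ge\lambda_{\min}\|\mathbf a_i\|_2^2 .$$
Hence $\sum_i(I-\Pi_i)\succeq I/\Gamma$, where $\Pi_i$ is the restriction of $P_{[n]\setminus\{i\}}$ to centered linear functions. On the $d$th Wiener chaos, $P_{[n]\setminus\{i\}}$ acts as $\Pi_i^{\otimes d}\preceq\Pi_i\otimes I^{\otimes(d-1)}$. The same bound therefore holds on every chaos with $d\ge1$. ∎

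We next use secret sharing to make a Gaussian variable visible only to a prescribed group of features. Ordinary additive sharing can make the Gibbs sampler slow, so we first encode each bit as a majority.

**Lemma A.2.** *Let $Y=(Y_e)$ be a finite Gaussian vector whose covariance has condition number $\Gamma$, and let the sets $T_e\subseteq[n]$ be nonempty. There are features $X_1,\dots,X_n$, generated from $Y$ and independent randomness, such that:*

*(i) For every $S$, $X_S$ determines $(Y_e)_{T_e\subseteq S}$, and the law of $X_S$ given $Y$ depends only on those coordinates.*

*(ii) The dependence number of $X$ is at most $\Gamma+2$.*

*Proof.* Encode each $Y_e$ injectively as an infinite bit string. Replace each bit, independently, with a uniform triple of bits whose majority is that bit. This gives a string $\xi_e\in\mathbb F_2^{\mathbb N}$.

Call the law of a string *balanced* if every nontrivial character has mean at most $1/2$ in absolute value. For one triple, the parities of one, two and three bits have means $\pm\frac12$, $0$ and $\pm\frac12$. So $\xi_e$ is balanced given $Y$, as is any fixed shift of it.

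Choose shares $(X_{e,i})_{i\in T_e}$ uniformly subject to having sum $\xi_e$. Let feature $X_i$ consist of all the shares $X_{e,i}$. Any proper subset of the shares of $\xi_e$ is uniform and independent of $\xi_e$. This proves (i).

*One family of shares.* Let $U_1,\dots,U_t$ be uniform shares of a balanced string. We claim that
$$\operatorname{Var}g\le2\sum_{i=1}^t\mathbb E\operatorname{Var}(g\mid U_{-i}).\tag{9}$$
The case $t=1$ is trivial. For $t=2$, conditional expectation from one share to the other is a convolution, which is diagonal in the characters. So functions of $U_1$ and of $U_2$ have correlation at most $1/2$. Hence $\sum_i\operatorname{Var}\mathbb E[g\mid U_i]\le\frac32\operatorname{Var}g$, which is Equation 9.

For $t\ge3$, we use induction in the manner of Carlen et al. (2003). The shares are pairwise independent, so $\sum_i\operatorname{Var}\mathbb E[g\mid U_i]\le\operatorname{Var}g$. Given one share, the others are shares of a balanced string. Thus
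$$(t-1)\operatorname{Var}g\le\sum_i\mathbb E\operatorname{Var}(g\mid U_i)\le2(t-1)\sum_i\mathbb E\operatorname{Var}(g\mid U_{-i}),$$
which proves the claim.

For (ii), fix $S$ and condition on $X_S$ throughout. Split
$$\operatorname{Var}g=\mathbb E\operatorname{Var}(g\mid Y)+\operatorname{Var}\mathbb E[g\mid Y].$$

*The first term.* Given $Y$, the hidden shares form independent families, one for each $e$ with $T_e\not\subseteq S$. Each family satisfies Equation 9. Let $g=\sum_Fg_F$ be the ANOVA decomposition over these families, and let $D_i^Yg=g-\mathbb E[g\mid Y,X_{-i}]$. This conditional expectation acts on each family separately, so $D_i^Y$ preserves the decomposition.

For nonempty $F$, the component $g_F$ has mean zero over any one family $e\in F$. Apply Equation 9 to that family. Hiding all of $X_i$ leaves at least as much expected variance as hiding the single share $X_{e,i}$, so
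$$\|g_F\|^2\le2\sum_{i\notin S}\|D_i^Yg_F\|^2 .$$
Sum over $F$ and average over $Y$. Since $\|D_i^Yg\|\le\|D_ig\|$, the first term is at most $2\sum_{i\notin S}\|D_ig\|^2$.

*The second term.* By (i), the hidden coordinates of $Y$ are Gaussian with condition number at most $\Gamma$. Partition them into blocks by assigning each $e$ to one $i\in T_e\setminus S$. Again by (i), $\mathbb E[P_{[n]\setminus\{i\}}g\mid Y]$ does not depend on block $i$. It is within $\|D_ig\|$ of $\mathbb E[g\mid Y]$ in $L^2$. Fact 2.2 therefore bounds the second term by $\Gamma\sum_{i\notin S}\|D_ig\|^2$.

Adding the two bounds and averaging over $X_S$ proves (ii). ∎

### A.4 Dependent Features

*Proof of Theorem 1.2(b).* Set $j=A+3$. Part (a) covers every $K$ below a fixed constant, so assume that $K$ is large in terms of $j$. Let $d=2r+1$ be the largest odd integer with $2^{d+1}\le K$. Define
$$\Lambda(p)=\sum_l\lambda_lp^l:=(2p)^d+d^2\sum_{l=r+1}^{r+j+1}p^l,\qquad\psi(p)=\frac1{1+\Lambda(p)} .$$
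Then $\psi\ge1/3$ on $[0,1/2]$, and $\psi(p)\le\min\{1,(2p)^{-d}\}$.

*The instance.* For each $l$ with $\lambda_l>0$ and each sequence $e\in[n]^l$, let $T_e$ be its set of entries and put
$$Y_e=\rho_eZ+G_e,\qquad\rho_e^2=\lambda_l/n^l ,$$
where $Z$ and the $G_e$ are independent standard Gaussians. The covariance of $Y$ has condition number $1+\Lambda(1)$. Lemma A.2 gives features with $\kappa\le\Lambda(1)+3\le K$.

Let $f(X)=\mathbb E[Z\mid X]$. Since $\sum_{T_e\subseteq S}\rho_e^2=\Lambda(p)$, the game is
$$v(S)=\mathbb E[Z\mid X_S]=(1-\psi(p))Z+\psi(p)\sum_{T_e\subseteq S}\rho_eG_e .$$
For a random input, this game is centered Gaussian with $\mathsf C\succeq\psi(p)\psi(p')\Lambda(\sigma)$.

*The SHAP values are small.* The term in $Z$ depends only on $|S|$, so it does not contribute to $\boldsymbol\phi^\perp$. Consider next the game $\psi(p)\mathbb 1[T\subseteq S]$, where $|T|=t\le d$. Let $\mathbf b_T$ equal $1$ on $T$ and $-t/(n-t)$ elsewhere, so that $\|\mathbf b_T\|_2^2\le2t$. For uniform $S$ of a fixed size,
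$$\mathbb E\big[\mathbb 1[T\subseteq S]\,\mathbf z_S\big]=q\Pr(T\subseteq S)\,\mathbf b_T\qquad\text{and}\qquad\Pr(T\subseteq S)\le p^t .$$
By Equation 4, this game has
$$\|\boldsymbol\phi^\perp\|_2^2\le2t\Big(\frac1n\sum_{s=1}^{n-1}\psi(\tfrac sn)(\tfrac sn)^{t-1}\Big)^2=O(J(t)),\qquad J(t):=t\,4^{-t}\Big(\frac1t+\frac1{d-t+1}\Big)^2 .$$
Here we compared the sum with the integral of the unimodal function $\min\{1,(2p)^{-d}\}p^{t-1}$.

We have $J(t-1)\le16J(t)$. For uniform $e\in[n]^l$, the number of repeats $l-|T_e|$ is stochastically dominated by $\mathrm{Binomial}(l,l/n)$. As $l\le\log_2n$,
$$\mathbb EJ(|T_e|)\le(1+15l/n)^lJ(l)=O(J(l)).$$
The $G_e$ are independent, $\operatorname{Var}f\le1$, and $2^d\le n$. Therefore
$$\Phi=\frac{\operatorname{Var}f}n+\mathbb E\|\boldsymbol\phi^\perp\|_2^2\le\frac1n+O\Big(\sum_l\lambda_lJ(l)\Big)=O(d\,2^{-d}).\tag{10}$$

*The error is large.* We apply Lemma A.1 with
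$$k=\sqrt{\psi(p)\psi(p')}\;\zeta^j\sigma^{r-j},\qquad h(p)=\psi(p)\,p^rq^j,\qquad L=1 .$$
The sizes $s\le n/2$ give $\tau=\Omega(2^{-r}/r)$. Since $\sigma\succeq\zeta$, the term $(2\sigma)^d$ of $\Lambda(\sigma)$ gives $\alpha=2^d$.

For the remaining terms, use $\sigma^l\succeq l\,\zeta\,(pp')^{l-1}$. Cauchy–Schwarz on the coefficients of $(1-p)^j$ gives $(qq')^j\preceq4^j\sum_{l=0}^j(pp')^l$. Together, these yield
$$\mathsf C\succeq d^2r\,\psi(p)\psi(p')\,\zeta\,(pp')^r\sum_{l=0}^j(pp')^l\succeq4^{-j}d^2r\,\zeta\,h(p)h(p').$$
So $\beta=\Omega(d^3)$.

We may assume $m\le n^{A+2}$. Lemma A.1 applies for $m$ up to a constant times $n^j/\log^4n$, so it covers this range. It gives expected error
$$\Omega\big(\min\{d\,2^{-d},\ n/(d^2m)\}\big).$$
By Equation 10, an $\epsilon$-accurate algorithm has error $O(\epsilon d\,2^{-d})$. For $\epsilon$ below a small constant, this forces $m=\Omega(2^dn/(d^3\epsilon))$. Since $2^d>K/8$, the theorem follows. ∎

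## B Proofs of the Corollaries

*Proof of Corollary 4.1.* The estimator is unbiased by Equation 4. Since $\|\mathbf z_S\|_2^2=s(n-s)/n$ for $|S|=s$, the second moment of one draw is
$$2H_{n-1}\sum_{s=1}^{n-1}\mathbb E\big(v(S_s)-v(\emptyset)\big)^2 .$$
For the game in Equation 2, this is at most $2nH_nW$, and Lemma 3.1(b) applies.

For the sampled game, $v(S)-v(\emptyset)$ is an average of $B$ terms that are independent given the input. Each term has conditional mean $P_Sf-\mathbb Ef$. Each also has second moment at most $4\operatorname{Var}f$, because independence makes every hybrid point follow the data distribution. Hence
$$\mathbb E\big(v(S_s)-v(\emptyset)\big)^2\le a_s+4\operatorname{Var}f/B .$$
By Lemma 3.1(a) and Equation 3, the second moment of a draw is at most $2nH_n(1+4n/B)\Phi$. Finally, the Shapley values of the sampled game average to those of Equation 2. By Jensen's inequality, their mean squared norm is at least $\Phi$. ∎

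*Proof of Corollary 4.2.* By Equation 6, the error of Harmonic SHAP is at most $4nH_nV/m$, where
$$V=\sum_{s=1}^n\omega_s\big(\mathbb Ev(S_s)^2-\mathbb Ev(S_{s-1})^2\big).$$
Define $V^Z$ in the same way for the game $v^Z(S)=\mathbb E[f\mid X_S,Z]$. Let $e=v^Z-v$ and $\eta_s=\mathbb E\,e(S_s)^2$.

The variable $v(S)$ is the orthogonal projection of $v^Z(S)$ onto functions of $X_S$. Substituting the best guess of $Z$ into $v^Z(S)$ gives one such function, so $\eta_s\le\mathrm{err}_s$. Also, $\mathbb Ev^Z(S_s)^2=\mathbb Ev(S_s)^2+\eta_s$. With $\omega_0=\omega_{n+1}=0$, summation by parts gives
$$V=V^Z+\sum_{s=0}^n(\omega_{s+1}-\omega_s)\eta_s\le V^Z+\frac bn .$$
Applying Lemma 3.1(b) within each cluster,
$$V^Z\le KH_n\,\mathbb E\|\boldsymbol\phi(v^Z)\|_2^2\le2KH_n\big(\Phi+\mathbb E\|\boldsymbol\phi(e)\|_2^2\big).$$

It remains to bound $\boldsymbol\phi(e)$. For uniform $S$ of size $s$, the covariance of $\mathbf z_S$ has spectral norm at most $2s(n-s)/n^2$. Hence
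$$\big\|\mathbb E_S[e(S)\mathbf z_S]\big\|_2^2\le\frac{2s(n-s)}{n^2}\,\mathbb E_S\,e(S)^2 .$$
Equation 4 and Cauchy–Schwarz over the sizes give
$$\mathbb E\|\boldsymbol\phi(e)\|_2^2\le\frac{2(\eta_0+\eta_n)}n+\frac{4H_{n-1}}n\sum_{s=1}^{n-1}\eta_s\le\frac{4H_nb}n .$$
By Equation 3, $1/n\le\Phi/\operatorname{Var}f$. Thus $V=O\big(KH_n^2(1+b/\operatorname{Var}f)\big)\Phi$, which proves the claim. ∎
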